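# A necessary and sufficient condition for identical linear agents to converge on all cut-balanced networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx and Tsitsiklis proved that scalar integrators with cut-balanced, time-varying interactions always converge, and that persistently interacting agents reach the same limit. We determine which linear agents share this property. The agents are identical and finite-dimensional, and are coupled through matrices from a compact set with a common kernel. No bound is placed on their number or on the interaction strengths. Apart from conditions visible with one or two agents, the criterion is that, on each irreducible part of the agent, the coupling matrices be simultaneously diagonalizable with nonnegative eigenvalues and a path expansion of the resolvent converge absolutely in the open right half-plane. The criterion is the same for every reciprocity constant $K>1$. When it holds, trajectories have finite length and we identify all possible limits. For invertible matrix weights and no internal dynamics, it reduces to simultaneous triangularizability with positive diagonal. For minimal single-input single-output agents it is an $L^1$ inequality, strictly stronger than passivity. In general it is undecidable.

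## I. Introduction

We study systems of $n$ identical agents in which agent $i$ holds a vector $x_i(t)\in\mathbb R^d$ and

$$
\dot x_i(t)=Ax_i(t)+\sum_{j=1}^n a_{ij}(t)\,W_{ij}(t)\big(x_j(t)-x_i(t)\big). \tag{1}
$$

Solutions are locally absolutely continuous and satisfy (1) almost everywhere. The matrix $A$ describes the internal dynamics, and the coupling matrices belong to a given set $\mathcal W$. We call $(A,\mathcal W)$ the *agent*. A *network* consists of a number $n$, nonnegative locally integrable functions $a_{ij}$, and measurable functions $W_{ij}$ with values in $\mathcal W$.

**Assumption 1 (Common output).** The set $\mathcal W$ is nonempty and compact, and all its elements have the same kernel $H$.

This covers any single matrix, such as $W=BC$ for agents with input matrix $B$ and output matrix $C$. It also covers any compact set of invertible matrices.

A network is *$K$-cut-balanced* if, for all $t$ and all sets $I$ of agents,

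$$
\sum_{i\in I,\,j\notin I}a_{ij}(t)\le K\sum_{i\in I,\,j\notin I}a_{ji}(t). \tag{2}
$$

It is *cut-balanced* if this holds for some $K\ge1$. It is *$K$-type-symmetric* if $a_{ij}\le Ka_{ji}$ and $W_{ij}=W_{ji}$ for all $i,j$, which implies (2). We call a network *convergent* if every solution has a limit $x^*$, and $x_i^*=x_j^*$ whenever $\int_0^\infty a_{ij}=\infty$.

Hendrickx and Tsitsiklis [1] showed that all cut-balanced networks are convergent when $d=1$, $A=0$ and $\mathcal W=\{1\}$. We find all agents satisfying Assumption 1 for which the same is true. The answer involves a single number $\sigma(A,\mathcal W)$, which also governs the worst growth rate of solutions.

For sufficiency, we apply a version of the Lyapunov function of [1] to many linear functionals of the state at once, and average with respect to an eigenmeasure of the internal dynamics. For necessity, we show that long chains of slightly asymmetric links imitate one-way links, and that stability for each separate $n$ forces a bound independent of $n$.

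The value of the theorem in [1] is that it needs no connectivity hypothesis, so it applies when the interactions depend on the unknown trajectory. That difficulty is just as present for agents with memory, hidden states, or several interdependent opinions. It is therefore natural to ask how far the theorem extends.

### A. Background

Later work on reciprocity has mostly kept first-order agents and changed the other hypotheses. It allows slowly growing asymmetry [2], non-instantaneous reciprocity [3], inequalities in place of equations [4], or a continuum of agents with symmetric weights [5].

For general linear agents, Scardovi and Sepulchre [6] prove synchronization of passive observable systems under static output coupling. They require balanced graphs that are always connected, or symmetric graphs with a uniform observability condition. They also give examples of failure on directed switching graphs. Other results for directed switching use dwell times [7]. When the coupling commutes with $A$, the transition matrix factors and the two effects can be studied separately [6], [8]. Matrix-valued weights are studied in [9], [10] for symmetric interactions.

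### B. Our contribution

To our knowledge, no earlier work characterizes the agents for which cut-balance implies convergence. Our characterization assumes no connectivity, dwell time, commutation or minimality.

It also clarifies what reciprocity provides. For an irreducible agent, bounding the asymmetry by any $K>1$ does not improve the worst growth rate over that of arbitrary directed networks. But once exponential growth is excluded and the elementary one- and two-agent conditions hold, cut-balance gives convergence with finite length. One consequence is that passivity does not prevent exponential growth when $K>1$. Another is that arbitrarily small anisotropy, combined with arbitrarily small asymmetry, can make a consensus system diverge.

Several tools are borrowed. Lemma 2 is a strict form of [1, Lemma 2], and the compounding of $K$ along a chain is the obstacle noted in the concluding section of [1]. The series defining $\sigma$ is a continuous-time relative of the $1$-radius of a family of matrices, whose invariant convex bodies were studied by Protasov [11]. The eigenmeasure construction is standard for random matrix products [12]. The fact that normals of an invariant region are left eigenvectors of the coupling goes back to Chueh, Conley and Smoller [13].

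### C. Outline

Section II states and proves the main results. Section III evaluates the criterion for three classes of agents. Section IV treats random and endogenous interactions, and Section V proves undecidability. Section VI discusses the limits of the results. The Appendix proves a lemma on $\sigma$.

## II. Main Convergence Result and Proof

A subspace is *invariant* if $A$ and all $W\in\mathcal W$ map it into itself. The agent is *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^d$. A maximal chain of invariant subspaces induces irreducible agents on the successive quotients, which we call the *factors*. They are the diagonal blocks of a finest common block triangular form. By the Jordan–Hölder theorem they do not depend on the chain, up to order and isomorphism.

We say that $\mathcal W$ is *split* if $\mathbb R^d=E_1\oplus\dots\oplus E_m$, where each $W$ acts on $E_k$ as a scalar $w_k(W)\ge0$ and the functions $w_1,\dots,w_m$ are distinct. Let $P_k$ be the associated projections and $A_{kl}:E_l\to E_k$ the blocks of $A$. For real $\gamma$, put

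$$
R(\gamma)=\sum_{r\ge0}\ \sum_{k_0,\dots,k_r}\ \int_{[0,\infty)^{r+1}} e^{-\gamma(t_0+\dots+t_r)}
\big\|e^{t_0A_{k_0k_0}}A_{k_0k_1}e^{t_1A_{k_1k_1}}\cdots A_{k_{r-1}k_r}e^{t_rA_{k_rk_r}}\big\|\,dt. \tag{3}
$$

The inner sum is over *paths*, that is, sequences whose consecutive indices differ. Without the norms, (3) is the expansion of $(\gamma I-A)^{-1}$ about the block diagonal part of $A$. Define

$$
\sigma(A,\mathcal W)=\inf\{\gamma: R(\gamma)<\infty\}.
$$

For a general agent, let $\sigma$ be the maximum of this number over the factors, with $\sigma=+\infty$ if some factor is not split. Lemma 1 below shows that the two definitions agree when both apply. Note that $\sigma(A-\gamma I,\mathcal W)=\sigma(A,\mathcal W)-\gamma$.

Let $G$ be the undirected graph joining $i$ and $j$ when $\int_0^\infty(a_{ij}+a_{ji})=\infty$.

**Theorem 1.** *Let Assumption 1 hold and let $K>1$. The following are equivalent.*

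- *(A) Every $K$-type-symmetric network, of any size, is convergent.*
- *(B) Every cut-balanced network, of any size, is convergent.*
- *(C) The agent satisfies:*
  - *(C1) $e^{tA}$ has a limit as $t\to\infty$;*
  - *(C2) for every $W\in\mathcal W$, $\ker W^2=\ker W$ and $A-W$ is invertible;*
  - *(C3) $\sigma(A,\mathcal W)\le0$.*

*When they hold, every cut-balanced network has two further properties.*

- *(a) Every solution satisfies $\int_0^\infty|\dot x|\,dt\le C|x(0)|$, where $C$ depends only on the agent, $n$, and the cut-balance constant.*
- *(b) The possible limits are exactly the configurations in $(\ker A)^n$ that are constant on each component of $G$. Thus, if $A$ is singular, two agents in different components have different limits unless $x(0)$ lies in a proper subspace.*

The *growth rate* of a solution is $\limsup_{t\to\infty}t^{-1}\log|x(t)|$.

**Theorem 2.** *Let Assumption 1 hold and let $K>1$.*

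- *(a) For every $\gamma<\sigma$, some periodic, piecewise constant, $K$-type-symmetric network has a solution with growth rate larger than $\gamma$.*
- *(b) If $\ker W^2=\ker W$ for all $W\in\mathcal W$, every solution of every cut-balanced network has growth rate at most $\sigma$.*
- *(c) If the agent is irreducible, every solution of every network has growth rate at most $\sigma$.*

The idea of the convergence proof is easiest to see for scalar agents with memory,

$$
\dot y_i=-\alpha y_i+\int_0^\infty h(r)y_i(t-r)\,dr+\sum_j a_{ij}(y_j-y_i).
$$

The method of [1] gives a norm $\varphi$ on $\mathbb R^n$ that the interaction term decreases. Because all agents have the same memory, the first two terms increase $\varphi(y(t))$ at rate at most $-\alpha\varphi(y(t))+\int|h(r)|\varphi(y(t-r))\,dr$. If $\int|h|\le\alpha$, then

$$
\varphi(y(t))+\int_0^\infty\Big(\int_r^\infty|h|\Big)\varphi(y(t-r))\,dr
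$$

is nonincreasing. In general, we replace the past values of $y_i$ by left eigenvectors of the coupling matrices applied to $x_i$, and must find the right weights for them.

We need three lemmas. For a seminorm $F$, let $F'(x;u)$ be its one-sided derivative at $x$ in direction $u$. It is subadditive in $u$ and at most $F(u)$. The letter $\ell$ always denotes a row vector. For split $\mathcal W$, put $E_k^*=\{\ell:\ell P_k=\ell\}$. A *box norm* is a norm of the form $\|v\|=\max_k\|P_kv\|_k$, where $\|\cdot\|_k$ is any norm on $E_k$. Its dual satisfies $\|\ell\|_*=\sum_k\|\ell P_k\|_*$.

**Lemma 1.** *If $\mathcal W$ is split, then $\inf\{\gamma:R(\gamma)<\infty\}$ is the infimum of those $\gamma$ for which some box norm satisfies $\|e^{tA}\|\le e^{\gamma t}$ for all $t\ge0$. It is also the maximum of the corresponding numbers for the factors.*

The proof is in the Appendix.

For $K\ge1$ and $y\in\mathbb R^n$, let $|y|_{(1)}\ge\dots\ge|y|_{(n)}$ be the sorted absolute values of the entries, and put

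$$
\varphi(y)=\sum_{p=1}^n(2K)^{-p}|y|_{(p)}.
$$

**Lemma 2.** *The function $\varphi$ is a norm. If nonnegative numbers $b_{ij}$ satisfy (2) and $u_i=\sum_jb_{ij}(y_j-y_i)$, then*

$$
\varphi'(y;u)\le-\delta\sum_{i,j}b_{ij}|y_j-y_i|,\qquad \delta=\frac{(2K)^{-n}}{2K+2}.
$$

*Proof.* We have $\varphi(y)=\max_\omega\omega\cdot y$, where $\omega$ ranges over the signed permutations of $((2K)^{-1},\dots,(2K)^{-n})$. Hence $\varphi$ is a norm, and $\varphi'(y;u)=\omega\cdot u$ for some maximizer $\omega$. For a maximizer, $\omega_i$ has the sign of $y_i$ when $y_i\ne0$, and $|y_i|>|y_j|$ implies $|\omega_i|\ge2K|\omega_j|$.

For a level $v\in\mathbb R$, let $I=\{i:y_i>v\}$. Since $y_j-y_i=\int(\mathbf 1_{y_j>v}-\mathbf 1_{y_i>v})\,dv$,

$$
\omega\cdot u=\int_{\mathbb R}\Big(\sum_{i\notin I,\,j\in I}\omega_ib_{ij}-\sum_{i\in I,\,j\notin I}\omega_ib_{ij}\Big)dv.
$$

Let $b_1$ and $b_2$ be these two sums without the factors $\omega_i$, so that $b_1\le Kb_2$. Suppose $v>0$ and $I\neq\emptyset$, and let $\omega_*=\min_{i\in I}\omega_i\ge(2K)^{-n}$. Every $i\notin I$ has $\omega_i\le\omega_*/(2K)$. The integrand is therefore at most

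$$
\frac{\omega_*}{2K}b_1-\omega_*b_2\le-\frac{\omega_*}{2}b_2\le-\delta(b_1+b_2).
$$

If $I$ is empty, both sides vanish. For $v<0$, the same bound follows by using $-\omega$ and the complement of $I$. Finally, $\int(b_1+b_2)\,dv=\sum b_{ij}|y_j-y_i|$. ∎

**Lemma 3.** *Let the agent be irreducible with $\sigma\le0$, and let $\Lambda$ be the union of the Euclidean unit spheres of the spaces $E_k^*$. There is a probability measure $\mu$ on $\Lambda$ such that*

$$
\int q(\ell e^{tA})\,d\mu(\ell)\le\int q(\ell)\,d\mu(\ell) \tag{4}
$$

*for every $t\ge0$ and every seminorm $q$ on row vectors. Moreover, $\|v\|_\mu=\int|\ell v|\,d\mu(\ell)$ is a norm on $\mathbb R^d$.*

*Proof.* Extend each $f\in C(\Lambda)$ to $\bigcup_kE_k^*$ by positive homogeneity of degree one. Fix $\tau>0$ and define

$$
Tf(\ell)=\sum_kf(\ell e^{\tau A}P_k).
$$

This is a positive operator on $C(\Lambda)$ with $T1>0$. By the Schauder–Tychonoff theorem, the map $\mu\mapsto T^*\mu/\int T1\,d\mu$ has a fixed point $\mu_\tau$ among probability measures. Thus $T^*\mu_\tau=\rho\mu_\tau$ for some $\rho>0$.

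For any $\gamma>0$, Lemma 1 gives a box norm with $\|e^{\tau A}\|\le e^{\gamma\tau}$. Taking $f=\|\cdot\|_*$ gives $Tf(\ell)=\|\ell e^{\tau A}\|_*\le e^{\gamma\tau}f(\ell)$, so $\rho\le e^{\gamma\tau}$. Hence $\rho\le1$.

Every seminorm satisfies $q(\ell e^{\tau A})\le Tq(\ell)$, so $\mu_\tau$ satisfies (4) for $t=\tau$. Since $\ell\mapsto q(\ell e^{\tau A})$ is again a seminorm, (4) holds for all multiples of $\tau$. Any weak limit point $\mu$ of $\mu_\tau$ as $\tau\to0$ then satisfies (4) for all $t$.

The kernel of $\|\cdot\|_\mu$ is a proper subspace. It is preserved by each $W$, because the elements of $\Lambda$ are left eigenvectors of $W$. It is preserved by $e^{tA}$, by (4) with $q(\ell)=|\ell v|$. By irreducibility it is zero. ∎

We can now prove the estimate behind convergence.

**Proposition 1.** *Suppose that Assumption 1 and (C) hold. For each $n$ and $K\ge1$ there is a constant $C$ with the following property. If the network is $K$-cut-balanced and integrable terms $f_i(t)$ are added to the right-hand side of (1), every solution satisfies*

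$$
\int_0^\infty\Big(\sum_i|Ax_i|+\sum_{i,j}a_{ij}\,|W_{ij}(x_j-x_i)|\Big)dt\le C\Big(|x(0)|+\int_0^\infty|f|\,dt\Big). \tag{5}
$$

*Proof.* *Irreducible agents.* By Assumption 1, each $w_k$ either vanishes on $\mathcal W$ or lies between two positive constants. So there is a constant $K'$ such that, for each $k$, the coefficients $a_{ij}w_k(W_{ij})$ are $K'$-cut-balanced. Take $\varphi$ and $\delta$ from Lemma 2 with constant $K'$, take $\mu$ from Lemma 3, and define the norm

$$
S(x)=\int\varphi(\ell x_1,\dots,\ell x_n)\,d\mu(\ell).
$$

For fixed $x$, the integrand is a seminorm in $\ell$. By (4), applying $e^{tA}$ to all agents does not increase $S$. Hence $S'(x;(Ax_i)_i)\le0$.

Let $u_i=\sum_ja_{ij}W_{ij}(x_j-x_i)$. For $\ell\in E_k^*$ we have $\ell u_i=\sum_ja_{ij}w_k(W_{ij})(\ell x_j-\ell x_i)$. Applying Lemma 2 under the integral gives

$$
S'(x;u)\le-\delta\sum_{i,j}a_{ij}\|W_{ij}(x_j-x_i)\|_\mu .
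$$

By subadditivity, for almost every $t$,

$$
\frac{d}{dt}S(x(t))\le-\delta\sum_{i,j}a_{ij}\|W_{ij}(x_j-x_i)\|_\mu+S(f).
$$

Integration bounds the second sum in (5). By (C1), $Ae^{tA}$ decays exponentially. The formula

$$
Ax_i(t)=Ae^{tA}x_i(0)+\int_0^tAe^{(t-s)A}\big(u_i(s)+f_i(s)\big)ds
$$

then bounds the first sum.

*Reducible agents.* We use induction on $d$. Let $U$ be a proper nonzero invariant subspace, and use bars for objects in $\mathbb R^d/U$.

If a matrix $M$ preserves $U$ and $\ker M^2=\ker M$, the projection onto $\ker M$ along the range of $M$ is a polynomial in $M$ with constant term $1$. It follows that $M|_U$ and $\bar M$ have the same kernel property, and that $\ker\bar M$ is the image of $\ker M$. This applies to $A$ by (C1), and to each $W$ by (C2). The agents induced on $U$ and on the quotient therefore satisfy Assumption 1 and (C), and hence (5).

Since $\bar A-\bar W$ is invertible, $\ker\bar A\cap\bar H=\{0\}$. We can thus choose a linear right inverse $J$ of the quotient map that sends $\ker\bar A$ into $\ker A$ and $\bar H$ into $H$. By compactness of $\mathcal W$, there is a constant $C'$ with

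$$
|AJv|\le C'|\bar Av|,\qquad |WJv|\le C'|\bar Wv|\qquad\text{for all } v \text{ and all } W\in\mathcal W. \tag{6}
$$

Write $x_i=z_i+J\bar x_i$ with $z_i\in U$. Then $z$ solves the system on $U$ with forcing

$$
(AJ-J\bar A)\bar x_i+\sum_ja_{ij}(W_{ij}J-J\bar W_{ij})(\bar x_j-\bar x_i)+f_i-J\bar f_i .
$$

By (6) and the estimate for $\bar x$, the $L^1$ norm of this forcing is at most a constant times $|x(0)|+\int|f|$. Applying the estimate on $U$ to $z$, and using (6) once more, gives (5) for $x$. ∎

We turn to necessity. Let $\mathcal T_n$ be the semigroup of transition matrices, over finite intervals, of piecewise constant $K$-type-symmetric networks of $n$ agents. It includes the identity. The next result does not use Assumption 1.

**Proposition 2.** *Let the agent be irreducible and let $K>1$. If, for every $n$, all elements of $\mathcal T_n$ have spectral radius at most $1$, then $\mathcal W$ is split and $\sigma\le0$.*

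*Proof.* If $\mathcal W=\{0\}$, then $\sigma$ is the largest real part of an eigenvalue of $A$, and the claim follows from $n=1$. We assume $\mathcal W\ne\{0\}$.

*Step 1: boundedness for each $n$.* We use a classical trace argument (see [14]). For $n\ge2$, let $\mathcal T_n$ act on configurations modulo consensus, that is, on $(\mathbb R^n/\mathbb R\mathbf 1)\otimes\mathbb R^d$. Its linear span $\mathfrak B$ is an algebra. By differentiation, $\mathfrak B$ contains $I\otimes A$, and it contains $L\otimes W$ for every $K$-type-symmetric Laplacian $L$ and every $W\in\mathcal W$. Because $K>1$, these Laplacians span all matrices with zero row sums. The latter induce the full endomorphism algebra $\mathfrak E$ of $\mathbb R^n/\mathbb R\mathbf 1$.

The unital algebra $\mathfrak A$ generated by $A$ and $\mathcal W$ acts irreducibly, so it is simple by Wedderburn's theorem. The set $\{M\in\mathfrak A:\mathfrak E\otimes M\subseteq\mathfrak B\}$ is an ideal containing $\mathcal W$. Hence $\mathfrak B=\mathfrak E\otimes\mathfrak A$, which is also simple.

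The radical of the form $\operatorname{tr}(XY)$ is a proper ideal of $\mathfrak B$, so this form is nondegenerate. Choose a basis $\Phi_1,\dots,\Phi_r$ of $\mathfrak B$ from the semigroup. Every $\Phi\in\mathcal T_n$ satisfies $|\operatorname{tr}(\Phi\Phi_k)|\le nd$ for all $k$. Thus $\mathcal T_n$ is bounded modulo consensus.

*Step 2: an estimate independent of $n$.* For $x\in(\mathbb R^d)^n$, let $(x,-x)$ be the corresponding configuration of $2n$ agents, and define

$$
V(x)=\sup_{\Phi\in\mathcal T_{2n}}\operatorname{diam}\Phi(x,-x).
$$

Here $\operatorname{diam}$ is the largest distance between two agents. By Step 1, $V$ is a norm. Relabeling the $2n$ agents shows that $V$ is invariant under permutations of the $x_i$ and under changes of sign of individual $x_i$. Running the same network on both halves shows that $V(\Psi x)\le V(x)$ for $\Psi\in\mathcal T_n$. The closure $\overline{\mathcal T}_n$ is therefore a compact semigroup with the same property.

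Put $\nu(v)=V(v,\dots,v)$ and $\nu_*=\max_k\nu(e_k)$, where $e_1,\dots,e_d$ is the standard basis. Write $\operatorname{av}(x)=\frac1n\sum_ix_i$. Averaging over permutations gives $\nu(\operatorname{av}(x))\le V(x)$. Treating each of the $d$ coordinates separately, and using that a cube is the convex hull of its vertices, gives $V(x)\le d\,\nu_*\|x\|_\infty$.

By the Hahn–Banach theorem, there is $\ell_n$ with $|\ell_nv|\le\nu(v)/\nu_*$ for all $v$, and with equality at a maximizing $e_k$. Then $\|\ell_n\|_\infty=1$, and

$$
|\ell_n\operatorname{av}(\Psi x)|\le d\,\|x\|_\infty\qquad\text{for all }x\text{ and all }\Psi\in\overline{\mathcal T}_n. \tag{7}
$$

*Step 3: imitating one-way links.* A *move* of agent $i$ toward agent $j$ instantaneously replaces $x_i$ by

$$
x_j+e^{-\lambda W}(x_i-x_j),\qquad\lambda>0,\quad W\in\mathcal W,
$$

and changes nothing else. A *schedule* is a finite sequence of moves and of free flows, in which $e^{tA}$ is applied to all agents. Its *duration* is the total time of the free flows. We claim that there is $C$, independent of the number of agents, such that every schedule $\Phi$ satisfies

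$$
\|\Phi x\|_\infty\le C\|x\|_\infty. \tag{8}
$$

Replace each agent by $N$ clones with the same state. To imitate a move, place the clones of $i$ at positions $1,\dots,N$ of a path, and those of $j$ at positions $N+1,\dots,2N$. Give position $p$ the mass $K^p$. Give the middle edge a conductance $g>0$ and every other edge a conductance $\theta$. Let $a_{pq}$ be the conductance of the edge $\{p,q\}$ divided by the mass of $p$. These coefficients are $K$-type-symmetric.

Their Laplacian is $L_\theta=\theta L'+gL''$, where $L'$ and $L''$ are positive semidefinite for the inner product weighted by the masses. The kernel of $L'$ consists of the vectors that are constant on each half. Let $\xi$ be a unit vector in this kernel orthogonal to $\mathbf 1$, and choose $g$ so that $g\langle\xi,L''\xi\rangle=\lambda$.

Let $\lambda_\theta$ be the second smallest eigenvalue of $L_\theta$, with unit eigenvector $\xi_\theta\perp\mathbf 1$. The Rayleigh principle gives $\theta\langle\xi_\theta,L'\xi_\theta\rangle\le\lambda_\theta\le\lambda$. With a suitable choice of signs, $\xi_\theta\to\xi$ as $\theta\to\infty$. Since $\lambda_\theta\ge g\langle\xi_\theta,L''\xi_\theta\rangle$, we also have $\lambda_\theta\to\lambda$.

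The matrix $e^{-L_\theta\otimes W}$, extended by the identity on the other clones, belongs to the closed semigroup. Indeed, it is the limit obtained by running the coefficients $a_{pq}/\varepsilon$ for a time $\varepsilon\to0$. By compactness, these matrices have a limit point as $\theta\to\infty$. That limit fixes $\mathbf 1\otimes v$ and maps $\xi\otimes v$ to $\xi\otimes e^{-\lambda W}v$. It therefore keeps clones equal, and acts by

$$
x_k\mapsto\hat x+e^{-\lambda W}(x_k-\hat x)\quad(k=i,j),\qquad\hat x=\frac{x_i+K^Nx_j}{1+K^N}.
$$

As $N\to\infty$, this tends to the required move.

Let $\ell\ne0$ be a limit point of the sequence $(\ell_{r!})_{r\ge1}$. For a schedule $\Phi$ on $n_0$ agents, use $N=r!/n_0$ clones and pass to the limit in (7). This gives $|\ell\operatorname{av}(\Phi x)|\le d\|x\|_\infty$, with the same $\ell$ for all schedules and all $n_0$.

Now add many copies of agent $i$. Each starts at $x_i$ and repeats the moves made by $i$, and nobody moves toward it. As the number of copies grows, the final average tends to $(\Phi x)_i$. Hence $|\ell(\Phi x)_i|\le d\|x\|_\infty$.

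We may also append free flows, and moves toward an extra agent resting at $0$. So the same inequality holds with $\ell M$ in place of $\ell$, for every product $M$ of matrices $e^{tA}$ and $e^{-\lambda W}$. By irreducibility, the vectors $\ell M$ span all row vectors. This proves (8).

*Step 4: an invariant convex body.* Fix $\gamma>0$ and replace $A$ by $A-\gamma I$. A schedule of duration $t$ now satisfies (8) with constant $Ce^{-\gamma t}$.

For a compact convex set $Q=-Q$, let $\mathcal R_tQ$ be the closed convex hull of the states that one agent can reach by a schedule of duration $t$, with any number of agents, all starting in $Q$. The operators $\mathcal R_t$ preserve inclusion, and $\mathcal R_s\mathcal R_t=\mathcal R_{s+t}$. For one inclusion, cut a schedule at time $t$. For the other, run several populations side by side up to time $t$, and use that the final state depends linearly on the states at time $t$.

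Let $Q_0=[-1,1]^d$, choose $T>0$ with $\mathcal R_TQ_0\subseteq Q_0$, and set

$$
Q=\bigcap_{0\le t\le T}\mathcal R_tQ_0 .
$$

This set is compact, convex and symmetric. It contains a neighborhood of $0$, because $\mathcal R_tQ_0\supseteq e^{tA}Q_0$. Since $\mathcal R_{T+r}Q_0\subseteq\mathcal R_rQ_0$, for $0\le s\le T$ we have

$$
\mathcal R_sQ\subseteq\bigcap_{s\le t\le s+T}\mathcal R_tQ_0\subseteq Q.
$$

Thus $Q$ is preserved by free flows and by moves.

*Step 5: the body is a box.* Let $\|\cdot\|$ be the norm with unit ball $Q$. Let $x$ be a boundary point at which this norm is differentiable, with gradient $\ell$. If $\ell z<0$, then $y=x+\varepsilon z\in Q$ for some $\varepsilon>0$. Therefore

$$
y+e^{-\lambda W}(x-y)=x+\lambda\varepsilon Wz+O(\lambda^2)\in Q,
$$

which gives $\ell Wz\le0$. It follows that $\ell W$ is a nonnegative multiple of $\ell$, for every $W\in\mathcal W$.

Points of differentiability are dense, so $\|v\|$ is the supremum of $|\ell v|$ over these gradients. In particular, the gradients span all row vectors, and $\mathcal W$ is split. Each gradient lies in one space $E_k^*$, so $\|\cdot\|$ is a box norm. For the original $A$, it satisfies $\|e^{tA}\|\le e^{\gamma t}$. Since $\gamma>0$ was arbitrary, Lemma 1 gives $\sigma\le0$. ∎

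*Proof of Theorem 2(a).* Replacing $A$ by $A-\gamma I$ multiplies solutions by $e^{-\gamma t}$, so we may take $\gamma=0<\sigma$. By Proposition 2, some factor has a piecewise constant $K$-type-symmetric network whose transition matrix has spectral radius larger than $1$. Use the same network for the full agent. Its transition matrix is block triangular and has the former matrix as a diagonal block. Repeating the network periodically gives a solution with positive growth rate. ∎

*Proof of Theorem 1.* Clearly (B) implies (A).

Assume (A). A single agent gives (C1), and Theorem 2(a) gives (C3). For two agents with $a_{12}=a_{21}=a(t)/2$ and coupling matrix $W$, the difference of the states obeys $\dot z=(A-a(t)W)z$. With $a=1$ it must tend to zero, so $A-W$ is invertible.

Suppose that $\ker W^2\ne\ker W$. Then $e^{-\lambda W}$ is unbounded for $\lambda\ge0$. The transition matrices of the difference system, over all piecewise constant $a$, therefore form an unbounded semigroup. The vectors with bounded orbit form a proper subspace, which each transition matrix maps onto itself because it is invertible. From outside this subspace we can reach norm at least $1$, wait one time unit, reach norm at least $2$, and so on. This contradicts (A), so (C2) holds.

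Now assume (C) and consider a cut-balanced network. Proposition 1 with $f=0$ gives (a), so $x^*$ exists. It also gives $Ax_i^*=0$. By Assumption 1, $|Wv|\ge c\operatorname{dist}(v,H)$ for some $c>0$ and all $W\in\mathcal W$. If $\int a_{ij}=\infty$, then (5) forces $x_j^*-x_i^*\in H$. By (C2), $H\cap\ker A=\{0\}$, so $x_i^*=x_j^*$. This proves (B).

It remains to prove (b). Let $Y$ be the space of configurations described there. We have just shown that all limits lie in $Y$. For $x^\circ\in Y$, consider the solution with $x(T)=x^\circ$, which extends back to time $0$. After time $T$, the difference $x-x^\circ$ solves the forced system with zero initial state and

$$
f_i=\sum_ja_{ij}W_{ij}(x_j^\circ-x_i^\circ).
$$

Only pairs in different components of $G$ contribute, and their coefficients are integrable. Proposition 1 gives $|x^*-x^\circ|\le\varepsilon_T|x^\circ|$, with $\varepsilon_T\to0$ as $T\to\infty$. For large $T$, the linear map $x^\circ\mapsto x^*$ from $Y$ to $Y$ is therefore onto. ∎

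*Proof of Theorem 2(b) and (c).* We may assume $\sigma<\infty$. Let $\gamma>\sigma$. On each factor, $A-\gamma I$ is strictly contracting in some box norm, and $e^{-tW}$ is nonexpansive in every box norm. So $A-\gamma I$ and $A-\gamma I-W$ are Hurwitz. Under the hypothesis of (b), the agent $(A-\gamma I,\mathcal W)$ satisfies (C), and $e^{-\gamma t}x(t)$ is bounded.

For (c), take a box norm with $\|e^{tA}\|\le e^{\gamma t}$ and put $F(x)=\max_i\|x_i\|$. A small step in the direction of the interaction term replaces each $P_kx_i$ by a convex combination of the $P_kx_j$, and so does not increase $F$. Hence $\frac{d}{dt}F(x)\le\gamma F(x)$ almost everywhere, in any network. ∎

## III. Particular Cases of Admissible Agents

We call an agent *admissible* if it satisfies Assumption 1 and the equivalent conditions of Theorem 1.

**Corollary 1 (Matrix weights).** *Let $A=0$ and let $\mathcal W$ be a nonempty compact set of invertible matrices. The agent is admissible if and only if, in some real basis, all elements of $\mathcal W$ are upper triangular with positive diagonal. For symmetric positive definite matrices, this holds if and only if they commute.*

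*Proof.* Conditions (C1) and (C2) are automatic. A split factor with $A=0$ is one-dimensional and has $\sigma=0$, which gives the first claim. If two symmetric matrices are simultaneously triangularizable, their commutator is nilpotent and skew-symmetric, hence zero. Conversely, commuting symmetric matrices are simultaneously diagonalizable. ∎

**Example 1.** Let $0<\varepsilon<1$, $A=0$, and

$$
\mathcal W=\left\{\begin{pmatrix}1+\varepsilon&0\\0&1-\varepsilon\end{pmatrix},\ \begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}\right\}.
$$

On exactly symmetric networks, $\sum_i|x_i|^2$ is nonincreasing. The two matrices do not commute, so $\sigma=\infty$. By Theorem 2, some periodic $(1+\varepsilon)$-type-symmetric network has an exponentially growing solution. After a rescaling of time, all its coefficients are at most $1$. □

The following observation simplifies (3). Suppose that $E_1$ is one-dimensional and $A_{11}=-\alpha$. An *excursion* is a path that leaves index $1$ and first returns to it at its last step. Let $\eta(\gamma)$ be the total weight of the excursions in (3), omitting their initial and final stays at index $1$. Cutting each path at its visits to index $1$ produces a geometric series with ratio $\eta(\gamma)/(\gamma+\alpha)$. Thus $R(\gamma)<\infty$ exactly when the paths avoiding index $1$ have finite total weight and

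$$
\eta(\gamma)<\gamma+\alpha. \tag{9}
$$

**Corollary 2 (Scalar outputs).** *Let $(A,b,c)$ be a minimal single-input single-output system with transfer function $\Theta(s)=c(sI-A)^{-1}b$, and let $\mathcal W=\{bc\}$. The agent is admissible if and only if $cb>0$ and*

$$
\frac{cb}{\Theta(s)}=s+\alpha-\int_0^\infty e^{-st}h(t)\,dt\qquad\text{with}\qquad\int_0^\infty|h(t)|\,dt\le\alpha. \tag{10}
$$

*If the agent is not admissible, then $\sigma>0$.*

*Proof.* A subspace invariant under $bc$ either contains $b$ or lies in $\ker c$. Minimality therefore implies irreducibility. The set $\{bc\}$ is split exactly when $cb>0$, and its eigenspaces are then $\mathbb Rb$ and, if $d>1$, $\ker c$. In this decomposition, write

$$
A=\begin{pmatrix}-\alpha&g\\p&Z\end{pmatrix},\qquad h(t)=ge^{tZ}p,
$$

with $h=0$ if $d=1$. A Schur complement gives the identity in (10) for large $s$. The triple $(Z,p,g)$ is minimal by the Hautus test, so $h$ is integrable only if $Z$ is Hurwitz.

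By (9), $R(\gamma)$ is finite exactly when $Z-\gamma I$ is Hurwitz and $\int e^{-\gamma t}|h|\,dt<\gamma+\alpha$. This holds for all $\gamma>0$ if and only if $\int|h|\le\alpha$.

It remains to check that this inequality implies (C1) and (C2). Let $\hat h$ be the Laplace transform of $h$. Then

$$
\det(sI-A+a\,bc)=\det(sI-Z)\,\big(s+\alpha+a\,cb-\hat h(s)\big),
$$

and $|\hat h(s)|\le\alpha$ for $\operatorname{Re}s\ge0$. Taking $a=1$ and $s=0$ shows that $A-bc$ is invertible. Together with $cb>0$, this gives (C2). For $a=0$, the only possible root with $\operatorname{Re}s\ge0$ is $s=0$. If it is a root, then $h\ge0$, and the derivative of the last factor there is $1+\int th(t)\,dt>0$. The root is thus simple, and (C1) holds. ∎

For an agent with a pole at the origin, (10) says that $h\ge0$ and $\int h=\alpha$. The only admissible internal behavior is then attraction toward a weighted average of the agent's own past outputs.

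**Example 2.** Let

$$
\Theta(s)=\frac{s^2+2s+2}{s(s^2+3s+4)}.
$$

Here $\alpha=1$ and $h(t)=2e^{-t}\sin t$. The agent is passive, since its zeros are stable and $\operatorname{Re}\big(1/\Theta(\mathrm i\omega)\big)=(\omega^4+2\omega^2)/(\omega^4+4)\ge0$. The sum of the quadratic storage functions therefore bounds all solutions on symmetric networks. However, $\int|h|>\int h=1$. For every $K>1$, some periodic $K$-type-symmetric network has an exponentially growing solution. □

**Corollary 3 (Distinct gains).** *Let $\mathcal W=\{W\}$, where $W$ is diagonal with distinct nonnegative entries. Then $\sigma$ is the largest real eigenvalue of the matrix obtained from $A$ by replacing its off-diagonal entries by their absolute values.*

*Proof.* Write that matrix as $D+M$, where $D$ is its diagonal part. Finiteness of (3) requires $\gamma>\max_kA_{kk}$. In that case,

$$
R(\gamma)=\sum_{r\ge0}\mathbf 1^T\big((\gamma I-D)^{-1}M\big)^r(\gamma I-D)^{-1}\mathbf 1.
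$$

By Perron–Frobenius theory, this converges exactly when $D+M-\gamma I$ is Hurwitz. ∎

For instance, $A=\begin{pmatrix}-1&2\\-2&-1\end{pmatrix}$ has $\sigma=-1$ with $W=I$, but $\sigma=1$ with $W=\operatorname{diag}(1,1+\varepsilon)$, for every $\varepsilon>0$.

## IV. Application to Systems with Random or Endogenous Interactions

As in [1], the absence of connectivity hypotheses lets us apply Theorem 1 one trajectory at a time. If a random network of admissible agents is almost surely cut-balanced, possibly with a random constant, it is almost surely convergent. State-dependent interactions are handled in the same way.

**Corollary 4.** *Let the agent be admissible. Let $a_{ij}(t,x)\ge0$ be Borel and locally bounded, and suppose that they satisfy (2) with one constant $K$ for all $(t,x)$. Let $W_{ij}(t,x)\in\mathcal W$ be Borel. Then every solution on $[0,\infty)$ of the resulting nonlinear system has finite length and converges. Moreover, $x_i^*=x_j^*$ whenever $\int_0^\infty a_{ij}(t,x(t))\,dt=\infty$.*

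*Proof.* Evaluating the coefficients along the given solution defines a cut-balanced network, of which $x$ is a solution. ∎

Consider, for example, agents satisfying (10) who react only to outputs close to their own. Put $N_i=\{j:|cx_j-cx_i|<1\}$, and let $a_{ij}=1/|N_i|$ for $j\in N_i$ and $a_{ij}=0$ otherwise. These coefficients are $n$-type-symmetric. Every solution on $[0,\infty)$ of this bounded confidence model with memory converges. If two limiting outputs differ by less than $1$, then eventually $a_{ij}\ge1/n$, so the two agents have the same limit.

## V. Undecidability of the Criterion

Corollaries 1 and 3 lead to finite algebraic tests. No such test exists in general.

**Theorem 3.** *No algorithm decides, given a rational matrix $A$ and a rational diagonal matrix $W$ with positive diagonal, whether $(A,\{W\})$ is admissible.*

*Proof.* It is undecidable whether a probabilistic automaton with two letters and rational data accepts some word with probability larger than a given rational threshold [15], [16]. Consequently, the following problem is undecidable. Given rational row-stochastic matrices $M_1,M_2$, a rational row $u$ and a rational column $v$, is $uM_wv\ge0$ for every word $w$? Here $M_w$ is the product of the matrices along $w$, and $v$ is the threshold times $\mathbf 1$ minus the vector of accepting states.

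Blondel and Tsitsiklis used such automata to study products of matrices [17]. We combine them with a comparison between a series and its absolute series, as Kiefer did for hidden Markov models [18]. Put

$$
c_w=4^{-|w|}uM_wv,\qquad\alpha=\sum_wc_w=u\Big(I-\frac{M_1+M_2}{4}\Big)^{-1}v\in\mathbb Q,
$$

$$
A=\begin{pmatrix}-\alpha&u&0&0\\v&-I&M_1/4&M_2/4\\0&I&-I&0\\0&I&0&-I\end{pmatrix},\qquad W=\operatorname{diag}(1,2I,3I,4I).
$$

For $\gamma>0$, the paths avoiding the first block have finite total weight, because $\sum_w4^{-|w|}<\infty$. Excursions from the first block correspond to words, and

$$
\eta(\gamma)=\sum_w(1+\gamma)^{-2|w|-1}|c_w|.
$$

By (9), $\sigma\le0$ if and only if $\sum|c_w|\le\sum c_w$, that is, if and only if all $c_w\ge0$.

Suppose that all $c_w\ge0$. Then $A-W$ is Hurwitz by Lemma 1, since $\|e^{-tW}\|\le e^{-t}$ in every box norm. So (C2) holds. Let $Z$ be $A$ without its first row and column. Its eigenvalues satisfy $|s+1|^2\le1/2$, so it is Hurwitz. For $\operatorname{Re}s\ge0$,

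$$
\det(sI-A)=\det(sI-Z)\Big(s+\alpha-\sum_wc_w(1+s)^{-2|w|-1}\Big).
$$

As in Corollary 2, the only root in this half-plane is a simple root at $0$. So (C1) holds. The agent is therefore admissible exactly when $uM_wv\ge0$ for all $w$. ∎

## VI. Concluding Remarks

Under Assumption 1, we have characterized the identical linear agents for which cut-balance guarantees convergence and agreement along persistent links. The class does not depend on the reciprocity constant once that constant exceeds $1$. It is also the same for type-symmetry as for cut-balance.

The necessity of the criterion relies on three freedoms. The first is $K>1$: Examples 1 and 2 show that (C3) is not needed for boundedness on exactly symmetric networks. The second is the size of the network, and our proof gives no bound on the number of agents in a destabilizing example. The third is the size of the coefficients, which may be large compared with $A$, although they are bounded in each periodic example.

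The last point suggests a problem that we leave open. Suppose that $\sum_ja_{ij}(t)\le\beta$ for a prescribed $\beta$. The chains in Proposition 2 can then no longer equilibrate arbitrarily fast, so our argument no longer excludes agents with inertia. We do not know the exact criterion in this setting, or how it depends on $K$.

## References

[1] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automatic Control*, 58(1):214–218, 2013. Extended version: arXiv:1102.2361.

[2] S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. *SIAM J. Control Optim.*, 51(3), 2013.

[3] S. Martin and J. M. Hendrickx. Continuous-time consensus under non-instantaneous reciprocity. arXiv:1409.8332.

[4] A. V. Proskurnikov, G. Calafiore, and M. Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465.

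[5] J. M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. arXiv:1311.0355.

[6] L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. *Automatica*, 45(11), 2009. arXiv:0805.3456.

[7] J. Qin, Q. Ma, X. Yu, and L. Wang. On synchronization of dynamical systems over directed switching topologies: an algebraic and geometric perspective. arXiv:1807.07840.

[8] S. Koo, J. G. Lee, and H. Shim. On stability of a distributed observer over switching networks: the case of commutative coupling. arXiv:2609.26065.

[9] S. E. Tuna. Synchronization under matrix-weighted Laplacian. *Automatica*, 73, 2016.

[10] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn. Matrix-weighted consensus and its applications. *Automatica*, 89, 2018.

[11] V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61(5), 1997.

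[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

[13] K. N. Chueh, C. C. Conley, and J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. *Indiana Univ. Math. J.*, 26, 1977.

[14] H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

[15] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[16] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36, 2003.

[17] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.

[18] S. Kiefer. On computing the total variation distance of hidden Markov models. In *Proc. ICALP*, 2018.

## Appendix: The Path Series and Box Norms

We prove Lemma 1. Say that a box norm has *rate* $\gamma$ if $\|e^{tA}\|\le e^{\gamma t}$ for all $t\ge0$.

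The duals of box norms are exactly the norms $\|\ell\|_*=\sum_kq_k(\ell P_k)$, where $q_k$ is a norm on $E_k^*$. The rate is $\gamma$ if and only if, at every $\ell$, the one-sided derivative of $\|\cdot\|_*$ in direction $\ell A$ is at most $\gamma\|\ell\|_*$. By the triangle inequality and the additive form of the norm, it suffices to check this for $\ell\in E_k^*$. There the condition reads

$$
q_k'(\ell;\ell A_{kk})+\sum_{l\ne k}q_l(\ell A_{kl})\le\gamma\,q_k(\ell). \tag{11}
$$

For $\ell\in E_k^*$, let $R_\ell(\gamma)$ be the series (3) restricted to $k_0=k$, with the norm of each matrix product replaced by the norm of $\ell$ times that product. Whichever norms are used, $R(\gamma)$ is finite exactly when all $R_\ell(\gamma)$ are finite.

Suppose that (11) holds, let $\gamma'>\gamma$, and put $\ell(t)=e^{-\gamma't}\ell e^{tA_{kk}}$. Integrating (11) along this curve gives

$$
q_k(\ell)\ge\int_0^\infty\Big((\gamma'-\gamma)\,q_k(\ell(t))+\sum_{l\ne k}q_l\big(\ell(t)A_{kl}\big)\Big)dt.
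$$

Substitute this inequality repeatedly into its last term and discard the nonnegative remainder. We obtain $(\gamma'-\gamma)R_\ell(\gamma')\le q_k(\ell)$, with $R_\ell$ computed in the norm $\|\cdot\|_*$. Hence $R(\gamma')<\infty$.

Conversely, suppose that $R(\gamma)<\infty$. Then $q_k(\ell)=R_\ell(\gamma)$, computed in the Euclidean norm, is a norm on $E_k^*$. Put $\ell(t)=e^{-\gamma t}\ell e^{tA_{kk}}$. Separating the contributions with $t_0>\varepsilon$ and $t_0\le\varepsilon$ gives

$$
q_k(\ell)\ge q_k(\ell(\varepsilon))+\int_0^\varepsilon\sum_{l\ne k}q_l\big(\ell(t)A_{kl}\big)\,dt.
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields (11). This proves the first assertion.

For the second, let $U$ be a proper nonzero invariant subspace. Each $P_k$ is a polynomial in finitely many elements of $\mathcal W$, so $U=\bigoplus_k(U\cap E_k)$. A box norm with rate $\gamma$ therefore induces box norms with rate $\gamma$ on $U$ and on $\mathbb R^d/U$.

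Conversely, suppose that both spaces carry such norms. Choose a complement of $U\cap E_k$ in each $E_k$, and identify their sum $U'$ with the quotient. On $U\oplus U'$, the norm $\max(\varepsilon\|u\|,\|u'\|)$ is a box norm. In this norm the block diagonal part of $A$ has rate $\gamma$, and the block from $U'$ to $U$ has norm $O(\varepsilon)$. So $A$ has rate $\gamma+O(\varepsilon)$.

The infimum of the rates is thus the maximum of the infima for $U$ and for the quotient. Induction along a maximal chain of invariant subspaces completes the proof. ∎
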